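# Robust Sparsification Beyond Coresets: The Space Complexity of Trimmed $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding the $m$ largest residuals is a standard defence against outliers. For $\ell_p$ regression in $d$ dimensions, the robust coresets of In, Li, Woodruff and Wu occupy about $m$ times the space of an ordinary coreset. We determine how much space is really needed. For integer data of polynomial magnitude, fixed $p\ge2$ and fixed accuracy, the answer is
$$md+\sqrt m\,d^{p/2}+d^{p/2+1}$$
bits, up to polylogarithmic factors. For $0<p\le2$ it is $md+d^2$. The upper bound is a one-pass sketch that approximates the trimmed loss at every real parameter vector. The lower bound holds for arbitrary encodings, and even for one-pass algorithms that only output a constant-factor approximate minimizer. Robustness therefore costs only the space of $m$ extra rows when $p\le4$, and this fails for every $p>4$. The sketch also handles trimmed M-estimators and robust PCA. Our results concern space, and we do not minimize the sketched objective in polynomial time.

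## 1. Introduction

A few corrupted observations can ruin a regression fit. Trimmed estimators avoid this by ignoring the $m$ largest residuals of each candidate solution. The ignored rows change with the candidate, so a summary of the data must be prepared for many different sets of outliers.

In et al. (2025) gave a general way to build such summaries. If every subfamily of the losses has total sensitivity at most $T$, then adding $\tilde O(Tm/\varepsilon)$ functions to an ordinary coreset makes it robust. For $\ell_p$ regression, $T=O(d^{\max(1,p/2)})$. They also proved that their coresets must have $\Omega(md/\varepsilon)$ rows when $p=2$. Written out row by row, a robust coreset for least squares thus takes $md^2$ numbers, although the problem without outliers takes $d^2$ and the outliers themselves take $md$.

That lower bound applies only to weighted subsets of the input. A streaming algorithm may store anything.

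**Question 1.1.** *How many bits are needed to summarize a regression problem with $m$ outliers? Does robustness multiply the cost of the summary, or only add to it?*

We answer this for every $p>0$, at fixed accuracy and up to logarithmic factors. The cost is additive for $p\le4$. For $p>4$ there is a range of $m$ in which it is neither additive nor multiplicative.

### 1.1. Problem Definition

Throughout, $A$ is an integer matrix with $d$ columns and at most $n$ rows $a_i$. Its entries have absolute value at most $n$, and $m,d,1/\varepsilon\le n$. Since $n$ enters the space bounds only through logarithms, this covers all polynomially bounded entries.

For a loss $\phi$ and a vector $y$, the trimmed loss is
$$\mathcal L^{(t)}_\phi(y)=\min_{|T|\le t}\sum_{i\notin T}\phi(|y_i|)=\int_0^\infty\big(\#\{i:\phi(|y_i|)>v\}-t\big)_+\,dv.\tag{1}$$
We write $\mathcal L_p^{(t)}$ when $\phi(u)=u^p$. For a matrix $Y$, replace $|y_i|$ by the Euclidean norm of the row $Y_i$.

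**Robust Sketches.** An *$(\varepsilon,m)$-robust $\ell_p$ sketch* is a randomized encoding of $A$ as a bit string. With probability at least $2/3$, the string must determine $\mathcal L_p^{(t)}(Ax)$ within a factor $1\pm\varepsilon$, simultaneously for all $x\in\mathbb R^d$ and $t=0,\dots,m$. A robust coreset is a special case.

**Streaming Regression.** The rows of $(A\ \,b)$ arrive in an arbitrary order fixed in advance. With probability at least $2/3$, the algorithm must output an approximate minimizer of $\mathcal L_p^{(m)}(Ax-b)$. Its space is the memory used during the pass. Computation after the pass is unrestricted.

**M-Estimators.** Let $\mathcal M_p$ consist of the continuous nondecreasing functions $\phi$ on $[0,\infty)$ such that $\phi(0)=0$ and $\phi(u)/u^p$ is nonincreasing. The class $\mathcal M_2$ contains $u^q$ for $0<q\le2$ and the Huber, Cauchy and Tukey losses.

### 1.2. Related Works

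The closest works are In et al. (2025), whose bound is revisited by Woodruff et al. (2026, Section 7.3), and Li, Wang and Woodruff (2021). The latter study sketches without outliers and obtain $\tilde\Theta(d^{\max(2,p/2+1)})$ bits for $p\ge1$ at fixed accuracy. We borrow their use of nearly orthogonal vectors and of Fourier eigenvalues on the cube.

Lin, Nguyen and Woodruff (2025) sketch trimmed statistics of one vector and pass to regression through a net. Robust coresets for clustering are studied by Jiang and Lou (2025) and Huang, Li and Wu (2026). Prabhu et al. (2026) consider a different model, in which the summary itself is corrupted.

For the squared loss alone, an additive bound follows from standard tools, and we do not claim it as new. Indeed, $\mathcal L_2^{(m)}(Ax)$ is the squared distance from $Ax$ to the $m$-sparse vectors. An embedding of a union of subspaces preserves this distance with $O((d+m\log n)/\varepsilon^2)$ rows (see Bourgain et al., 2015). Gilbert et al. (2013) study the related problem of sparse recovery with very small failure probability. These Euclidean guarantees do not control the $\ell_p$ tail for $p>2$.

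## 2. Preliminaries

**Notation.** Constants may depend on $p$, and $n$ is assumed large. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$. We write $A_S$ for $A$ with the rows outside $S$ set to zero, and $Q_S=A_S^\top A_S$. A vector is *$(r,E)$-light* if its squared Euclidean norm is at most $E$ after deleting some $r$ or fewer coordinates.

**Standard Facts.** We use that $M$ affine functions on $\mathbb R^\kappa$ have at most $(2M+1)^\kappa$ sign patterns. In the next two facts, $\chi\ge\log n$ and $O(\chi)$-wise independence suffices.

**Fact 2.1** (Bernstein's inequality; Bellare and Rompel, 1994). *Let $P$ be a sample at rate $\rho$. W.h.p., every set $H$ in a fixed family of at most $e^\chi$ sets satisfies $\big||P\cap H|-\rho|H|\big|=O(\sqrt{\chi\rho|H|}+\chi)$.*

**Fact 2.2** (Clarkson and Woodruff, 2009, with a net argument). *Fix at most $e^\chi$ subspaces of dimension at most $\chi$, and let $\delta\le1$. Let $\Pi$ have $R=O(\chi/\delta^2)$ rows and random entries $\pm R^{-1/2}$. W.h.p., $|\langle w',(I-\Pi^\top\Pi)w\rangle|\le\delta\|w\|\|w'\|$ whenever $w$ and $w'$ lie in the same one of these subspaces.*

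**Covering.** A set $S$ of rows *covers* a vector $a$ if $aa^\top\preceq Q_S$. Equivalently, $a=\sum_{i\in S}\gamma_ia_i$ with $\|\gamma\|_2\le1$. Supersets of $S$ then also cover $a$. Put $D=\lceil5d\log_2n\rceil$. The next argument follows Woodruff and Yasuda (2022).

**Lemma 2.3.** *A sequence of rows of $A$ in which no row is covered by its predecessors has length at most $D$.*

*Proof.* Track the product of the nonzero eigenvalues of the Gram matrix $Q$. A row $a$ in the current span multiplies it by $1+a^\top Q^+a>2$. Any other row multiplies it by its squared distance to the span. There are at most $d$ factors of the second kind. Their product is the Gram determinant of independent integer vectors, so it is at least 1. The final product is at most $n^{4d}$, so there are at most $4d\log_2n$ rows of the first kind. ∎

## 3. Our Results and Technical Overview

Define
$$\mathsf S_p(m,d)=\begin{cases}md+d^2,&0<p\le2,\\ md+\sqrt m\,d^{p/2}+d^{p/2+1},&p\ge2.\end{cases}$$
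At $p=2$ the two expressions agree up to a constant factor.

**Theorem 3.1.** *Fix $p>0$ and $\varepsilon\in(0,1/2)$. Let $m\ge1$, $d\ge C$ and $n\ge(md)^C$, for a large constant $C$. The smallest $(\varepsilon,m)$-robust $\ell_p$ sketch has $\tilde\Theta(\mathsf S_p(m,d))$ bits. The same expression is the space complexity of one-pass $(1+\varepsilon)$-approximate $\ell_p$ regression with $m$ outliers.*

The upper bounds are Theorem 4.1 and Corollary 5.1, and the lower bound is Theorem 6.1. The table compares sizes in bits, omitting logarithmic factors.

| Range | Coreset of In et al., stored by rows | Optimal size |
|---|---|---|
| $0<p\le2$ | $md^2$ | $md+d^2$ |
| $2<p\le4$ | $md^{p/2+1}$ | $md+d^{p/2+1}$ |
| $p>4$ | $md^{p/2+1}$ | $md+\sqrt m\,d^{p/2}+d^{p/2+1}$ |

The term $\sqrt m\,d^{p/2}$ is the largest exactly when $d^2<m<d^{p-2}$. This explains the threshold $p=4$. We have not optimized the dependence on $\varepsilon$.

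### 3.1. Technical Overview

By (1), it suffices to count the residuals above each threshold, as in the level-set method of Indyk and Woodruff (2005). Scale the threshold to 1, and suppose that the trimmed loss is at most $s$. The count may be about $m+s$, but we need it to within $\varepsilon s$, because $m$ will be subtracted. Sampling therefore helps only when $s\gtrsim\sqrt m$. On the other hand, only about $md+sd^{p/2}$ rows can ever cross the threshold. The worst case is $s\approx\sqrt m$. Our task is to spend $\tilde O(1)$ bits on each such row, where a coreset spends $d$ numbers.

We first split the stream into $O(\log n)$ blocks in which the clipped residual vectors have small nets. The construction draws on repeated halving and online row sampling (Cohen et al., 2015; 2016). It tests rows against random subsets, an idea used by Clarkson et al. (2019) and In et al. (2025). The nets tell us how sparsely each block can be sampled.

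We then store linear measurements of each sample and recover its large residuals at query time. Recovery must be accurate on almost every coordinate, for all vectors in a subspace. The usual median over repetitions would multiply $m$ by $d$ again. Instead, we show that iterated soft thresholding forgets its starting point. Its residuals consequently have low complexity, and a second, independent sketch can correct them.

One regime remains, in which the tail is flat but has large Euclidean norm. There we use a few stored rows to move the query into a small union of low-dimensional subspaces, while changing each residual only slightly.

## 4. Sketch Construction

**Theorem 4.1.** *Fix $p\ge2$. There is a one-pass algorithm that uses*
$$\tilde O\Big(md+\varepsilon^{-O(1)}\big(\sqrt m\,d^{p/2}+d^{p/2+1}\big)\Big)$$
*bits and has the following property with probability at least $0.99$. Its memory determines $\mathcal L^{(t)}_\phi(AX)$ within a factor $1\pm\varepsilon$, for all real matrices $X$ with $d$ rows, all $t\le m$ and all $\phi\in\mathcal M_p$. For a fixed power loss and an integer query vector, an estimate takes polynomially many arithmetic operations.*

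Until the last step of the proof, queries have $c\le n^{O(1)}$ columns and $\varepsilon\le1/10$. We write $\Lambda$ for a factor $(c\log n/\varepsilon)^{O(1)}$ that may change between occurrences. The algorithm feeds the stream to Layer$(n)$.

> **Algorithm 1** Layer$(N)$
>
> **Input:** a stream $U$ of at most $N$ rows.
>
> 1. Set $L=\lfloor N/(144D)\rfloor$. If $L=0$, store $U$ and stop.
> 2. Create $\Theta(\log n)$ empty test samples and empty sets $G,B,S_0,S_1$.
> 3. For each arriving row $a$:
>    - (a) If at least $7/8$ of the test samples cover $a$, put $a$ in $G$.
>    - (b) If $a\in G$ and $S_0$ covers $a$, put $a$ in $B$. Otherwise pass $a$ to Layer$(N/2)$.
>    - (c) Add $a$ to each test sample independently with probability $1/L$. If $a\in G$, do the same for $S_0$ and $S_1$.

A layer stores the Gram matrices of its test samples and the rows of $S=S_0\cup S_1$. It does not store $G$ or $B$. The *block* $B$ enters only the linear sketches of Algorithm 2. A covering test reads signs from a characteristic polynomial, which Chinese remaindering computes in $\tilde O(d^2)$ bits.

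### 4.1. Analysis of Algorithm 1

**Lemma 4.2.** *W.h.p., every layer with $L\ge1$ has the following properties.*

1. *It passes on at most $N/2$ rows, and $|S|=O(D)$.*
2. *Each row of $G$ is covered with probability at least $3/4$ by a fresh sample of $U$ at rate $1/L$.*
3. *For all $z$, we have $\|A_Bz\|_\infty\le\|A_Sz\|_2$ and $\|A_Bz\|_2^2\le O(L\log n)\|A_Sz\|_2^2$.*

*Proof.* Condition on the earlier layers, which determine $U$.

(1) Consider a test sample or $S_0$. Each offered row that it fails to cover is then inserted with probability $1/L$. By Lemma 2.3, at most $D$ such insertions occur. By a Chernoff bound, w.h.p. it fails to cover at most $8DL$ offered rows. Hence $|U\setminus G|\le64DL$ and $|G\setminus B|\le8DL$, and their sum is at most $N/2$. The bound on $|S|$ follows from $N/L\le288D$.

(2) Suppose a fresh sample of $U$ covers $a$ with probability below $3/4$. Then so does a sample of the rows preceding $a$. By Hoeffding's inequality, w.h.p. no such row enters $G$.

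(3) The first inequality holds because $S_0$ covers every row of $B$. For the second, condition on $S_0$ and $B$, and let $\tau=\Theta(\log n)$ be an integer. The matrix $\tau Q_{S_0}+Q_{S_1\cap B}$ has mean $M=\tau Q_{S_0}+Q_B/L$. It is a sum of independent positive semidefinite matrices, each at most $Q_{S_0}\preceq M/\tau$. By the matrix Chernoff bound (Tropp, 2012), it is at least $M/2$ with probability at least $1-de^{-\tau/8}$. Thus $Q_B/L\preceq2(\tau+1)Q_S$. ∎

Fix a layer for which property 2 holds. Let $\operatorname{clip}$ truncate each coordinate to $[-2,2]$.

**Lemma 4.3.** *Let $k=4(r+E)/L$ and $n^{-O(1)}\le\eta\le1$. Consider the vectors $x$ for which $A_Ux$ is $(r,E)$-light.*

1. *If $k<1$, they all satisfy $\|A_Gx\|_\infty^2\le k$.*
2. *The vectors $\operatorname{clip}(A_Gx)$ have an $\eta$-net in $\ell_\infty$ of logarithmic size $O((1+k/\eta^2)\log^2n)$.*

*Proof.* Take $\Theta(\log n)$ independent random partitions of $U$, each assigning every row uniformly to one of $L$ parts. By property 2 and Hoeffding's inequality, we can fix the partitions so that each row of $G$ is covered by at least half of all the parts.

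Let $y=A_Ux$ be light, with deleted set $T$. Call a part $Z$ *good* if $|Z\cap T|+\|y_{Z\setminus T}\|^2\le k$. By averaging, at least $3/4$ of the parts are good. So for each row of $G$, at least a quarter of the parts are good and cover it.

If $k<1$, a good part $Z$ misses $T$. Every row $i$ that it covers has $y_i^2\le\|y_Z\|^2\le k$. This proves (1).

For (2), greedily choose $O(\log n)$ good parts such that each row of $G$ is covered by one of them. It suffices to describe $\operatorname{clip}(y_i)$, for all rows $i$ covered by one good part $Z$, with $O((1+k/\eta^2)\log n)$ bits.

For these rows, $y_i=\langle\gamma_i,y_Z\rangle$, where $\|\gamma_i\|\le1$ and $\gamma_i$ does not depend on $x$. Write $y_Z=v+z$, with $v$ supported on $Z\cap T$ and $\|z\|^2\le k$. We approximate $z$ by the perceptron argument of Zhang (2002). Start from $\tilde z=0$. While some $i$ has $|\langle\gamma_i,z-\tilde z\rangle|>\eta/2$, add $\pm(\eta/2)\gamma_i$ to $\tilde z$, using the sign of that inner product. Each step lowers $\|z-\tilde z\|^2$ by at least $\eta^2/4$, so there are at most $4k/\eta^2$ steps.

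Record $Z$, the set $Z\cap T$ and these steps. The numbers $\langle\gamma_i,v+\tilde z\rangle$ are now known affine functions of at most $k$ variables. Clip them and round to the nearest multiples of $\eta$. The sign-pattern bound leaves $n^{O(k)}$ outcomes, and we record which one occurs. It is within $\eta$ of $\operatorname{clip}(y_i)$ for each $i$. ∎

**Lemma 4.4** (Query rounding). *Fix $r\ge1$ and let $\kappa=\Theta((1+r/L)\log^2n)$ be sufficiently large. Given $x$, let $v$ keep the $\kappa$ entries of $A_Sx$ of largest magnitude, and put $x'=A_S^+v$. W.h.p., whenever $A_Ux$ is $(r,E)$-light,*
$$\|A_B(x-x')\|_\infty^2=O\big((E/L)\log^3n\big),$$
*and $A_Bx'$ is $(r,O(E\log^4n))$-light.*

Note that all the vectors $A_Bx'$ lie in a union of at most $n^\kappa$ subspaces of dimension at most $\kappa$.

*Proof.* For each integer $e\in[1,n]$, take the net of Lemma 4.3 for $(r,e)$ and $\eta=1/4$. If $y=A_Ux$ is $(r,e)$-light with net point $\tilde y$, then $H=\{i\in G:|\tilde y_i|>3/2\}$ has at most $r+e$ elements and contains every $i\in G$ with $|y_i|\ge2$. The set $S$ samples $G$ at rate at most $2/L$, independently of these nets. By Fact 2.1, w.h.p. all such $y$ satisfy
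$$\#\{i\in S:|y_i|\ge2\}=O\big((1+(r+e)/L)\log^2n\big).$$
This also holds for $e>n$, because $|S|=O(n/L+\log n)$ w.h.p.

Now let $y$ be $(r,E)$-light, with $E>0$; the case $E=0$ follows by a limit. Apply the bound to $2y/u$ with $e=\lceil4E/u^2\rceil$. For all $u>0$,
$$\#\{i\in S:|y_i|\ge u\}\le\kappa/2+O\big(E\log^2n/(Lu^2)\big).$$
Hence, for $j>\kappa$, the $j$-th largest squared entry of $A_Sx$ is $O(E\log^2n/(Lj))$. Summing gives $\|A_Sx-v\|^2=O((E/L)\log^3n)$. The vector $A_S(x-x')$ is the orthogonal projection of $A_Sx-v$ onto the column space of $A_S$, so it obeys the same bound. Both claims follow from Lemma 4.2(3). ∎

### 4.2. Counting Large Residuals

The next lemma is proved in Appendix A. Its point is that $r$ and $\kappa$ are never multiplied.

**Lemma 4.5** (Recovery). *Let $r\ge h\ge1$ and $\kappa\ge1$ be integers, and let $E,\eta>0$. There are a decoder and a random matrix $\Sigma$, with entries in $\{0,\pm1\}$ and*
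$$R=\tilde O\big(r+\kappa+(1+\kappa/h)E/\eta^2\big)$$
*rows, that depend only on these parameters and $n$ and have the following property. Let $\mathcal V\subseteq\mathbb R^n$ be a fixed union of at most $n^\kappa$ subspaces of dimension at most $\kappa$. W.h.p., for every $(r,E)$-light $y\in\mathcal V$, the decoder maps $\Sigma y$ to a vector $\hat y$ such that $|\hat y_i-y_i|>\eta$ for fewer than $h$ indices. The matrix is described by $\tilde O(R)$ bits.*

For $s\ge1$, call $X$ *$s$-admissible* if, after deleting at most $m+s$ rows of $Y=AX$, the remaining rows satisfy $\|Y_i\|\le1$ and $\sum\|Y_i\|^p\le s$. We run the following procedure for every layer with $L\ge1$ and every $s=1,2,4,\dots$ Here $C$ is a large constant. Only $O(\log^2n)$ runs store anything.

> **Algorithm 2** Store$(B,s)$
>
> Set $\eta=\varepsilon/\sqrt c$, $\ r=m+s$, $\ \theta=\max(1,N/s)$, $\ E=s\theta^{1-2/p}$ and $k=4(r+E)/L$. Use the first case that applies.
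>
> **Case 0:** $\varepsilon s\ge N$ or $k\le\eta^2$. Store nothing.
>
> **Case 1:** $CE\log^4n\le\eta^4L$. Store $\Sigma A_B$. Here $\Sigma$ is given by Lemma 4.5 for $(r,O(E\log^4n))$-light vectors, with $h=1$ and with $\kappa$ from Lemma 4.4.
>
> **Case 2:** Otherwise, set
> $$\chi=Cc(1+k/\eta^2)\log^2n,\qquad\rho=\min\{1,C\chi r/(\varepsilon s)^2\}.$$
> Sample $P\subseteq B$ at rate $\rho$ and store $\Sigma A_P$. Here $\Sigma$ is given by Lemma 4.5 for $(r',2\rho E)$-light vectors, with $r'=\lceil2\rho r+Cd\log n\rceil$, $h=\lceil\varepsilon\rho s/c\rceil$ and $\kappa=d$.

All parameters are known before the pass, and the stored products can be updated row by row.

**Lemma 4.6.** *W.h.p., Algorithms 1 and 2 use $\tilde O(md)+\Lambda(\sqrt m\,d^{p/2}+d^{p/2+1})$ bits and have the following property. Given any $s\ge1$ and any $s$-admissible $X\in\mathbb R^{d\times c}$, one can compute $\hat\nu$ with*
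$$\nu(1+\varepsilon)-\varepsilon s\le\hat\nu\le\nu(1)+\varepsilon s,$$
*where $\nu(u)$ is the number of rows of $AX$ with norm greater than $u$.*

*Proof.* Round $s$ up to a power of two. The last layer is counted exactly. For each block $B$ we find an estimate in
$$[\nu_B(1+6\varepsilon)-2\varepsilon s,\ \nu_B(1)+2\varepsilon s],\tag{2}$$
where $\nu_B$ counts only rows of $B$. Summing over blocks and dividing $\varepsilon$ by $O(\log n)$ then proves the claim.

Let $Y=AX$. By Hölder's inequality, every column of $A_UX$ is $(r,E)$-light. Also $s\le E$.

*Case 0.* Return zero. Either $|B|\le\varepsilon s$, or Lemma 4.3(1) gives $\|Y_i\|\le\varepsilon$ on $B$.

*Case 1.* Round each column $x$ of $X$ to $x'$, and decode $\Sigma A_Bx'$. By Lemmas 4.4 and 4.5, this gives every entry of $A_BX$ within $2\eta$, and hence every row norm within $2\varepsilon$. Counting the estimated norms above $1+3\varepsilon$ gives (2).

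Since Case 0 does not apply,
$$\eta^2L<4(r+E)\le4m+8E\le4m+\eta^2L/2.$$
Thus $\eta^2L<8m$ and $s\le E\le m$, so $\kappa=\tilde O(1+m/L)$. The number of rows of $\Sigma$ is $\tilde O(m+\kappa\eta^2L)=\tilde O(m)$.

*Case 2, correctness.* There are $n^{O(d)}$ sets $H=\{i\in B:|\langle a_i,x\rangle|>u\}$. By Fact 2.1, they all satisfy $|P\cap H|\le2\rho|H|+Cd\log n$, and therefore
$$(|P\cap H|-r')_+\le2\rho(|H|-r)_+.$$
Integrating as in (1) shows that each column of $A_PX$ is $(r',2\rho E)$-light. Decode the columns to obtain $\hat Y$. Apart from at most $c(h-1)\le\varepsilon\rho s$ exceptional rows, every row of $\hat Y$ is within $\varepsilon$ of the corresponding row of $A_PX$. Return $\rho^{-1}\#\{i:\|\hat Y_i\|>1+3\varepsilon\}$.

Applying Lemma 4.3(2) to each column gives a family of at most $e^\chi$ matrices, independent of $P$. One of them, $\tilde Y$, is within $\varepsilon$ of $\operatorname{clip}(Y)$ in each row of $B$. Put $H_\alpha=\{i\in B:\|\tilde Y_i\|>\alpha\}$. Clipping does not change whether a row norm exceeds a number below 2. Consequently,
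$$|H_{1+\varepsilon}|\le\nu_B(1)\le r,\qquad|H_{1+5\varepsilon}|\ge\nu_B(1+6\varepsilon).$$
Outside the exceptional rows, the counted set contains $P\cap H_{1+5\varepsilon}$ and is contained in $P\cap H_{1+\varepsilon}$. Apply Fact 2.1 to all sets of these two forms that have at most $r$ elements. Our choice of $\rho$ gives $\big||P\cap H|-\rho|H|\big|\le\varepsilon\rho s$ for each, trivially so if $\rho=1$. This proves (2).

*Case 2, size.* The number of rows of $\Sigma$ is at most
$$\tilde O(m+\rho E/\eta^2)+\Lambda\,dE/s.\tag{3}$$
Since Cases 0 and 1 do not apply, $N\ge\varepsilon s\theta$ and $E/L\ge1/\Lambda$. Using $L\ge N/(288D)$,
$$1/\Lambda\le E/L\le\Lambda\,d\,\theta^{-2/p}.$$
Hence $1\le\theta\le\Lambda d^{p/2}$, and $dE/s=d\theta^{1-2/p}\le\Lambda d^{p/2}$.

If $E\le\eta^2m$, then $\rho E/\eta^2\le m$. Otherwise $r+E\le3E/\eta^2$, so $\chi\le\Lambda E/L\le\Lambda d\theta^{-2/p}$. From $\min(1,\alpha+\beta)\le\sqrt\alpha+\beta$ we get
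$$\rho s\le\Lambda(\sqrt{\chi m}+\chi).\tag{4}$$
Therefore
$$\rho E\le\Lambda\big(\sqrt{md}\,\theta^{1-3/p}+d\,\theta^{1-4/p}\big)\le\Lambda\big(\sqrt{md}+\sqrt m\,d^{p/2-1}+d^{p/2}\big).$$
Since $\Lambda\sqrt{md}\le m+\Lambda^2d$, expression (3) is at most $\tilde O(m)+\Lambda(\sqrt m\,d^{p/2-1}+d^{p/2})$.

Each stored row takes $O(d\log n)$ bits, and Algorithm 1 takes $\tilde O(d^2)$ bits in total. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.6 with accuracy $\delta=\varepsilon/(C\log n)$, and abort if the space bound is exceeded. Let $X$ have $c$ columns, and put $Y=AX$ and $F=\mathcal L_\phi^{(t)}(Y)$.

Suppose first that we know a bound $W\ge F$. Define
$$g(v)=\#\{i:\phi(\|Y_i\|)>v\},\qquad g_-(v)=\#\{i:\phi(\|Y_i\|/(1+\delta))>v\}.$$
Let $0<v\le W$. If $v\ge\sup\phi$, both counts are zero, and we set $\hat g(v)=0$. Otherwise let $u>0$ be the largest solution of $\phi(u)=v$.

We claim that $X/u$ is $(W/v)$-admissible. Delete the $t$ trimmed rows. At most $W/v$ of the others have norm above $u$, and we delete them too. Each remaining row satisfies $(\|Y_i\|/u)^p\le\phi(\|Y_i\|)/v$, which proves the claim. Lemma 4.6 now gives $\hat g(v)$ with
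$$g_-(v)-\delta W/v\le\hat g(v)\le g(v)+\delta W/v.$$

Let $v_j=W(1+\delta)^{-j}$, and let $J=O(\delta^{-1}\log n)$ satisfy $v_J\le\delta W/n$. Set
$$\hat F=\sum_{j=0}^J(v_j-v_{j+1})\,(\hat g(v_j)-t)_+.$$
The additive counting errors contribute at most $(J+1)\delta^2W$. With $g$ in place of $\hat g$, the sum is at most $F$, by (1). With $g_-$, it is at least
$$\frac1{1+\delta}\int_{v_J}^W(g_-(v)-t)_+\,dv\ge(1+\delta)^{-p-1}F-\delta W.$$
Here we used that $g_-(v)\le t$ for $v\ge W$, and that $\phi(u/(1+\delta))\ge(1+\delta)^{-p}\phi(u)$. Hence $|\hat F-F|\le\varepsilon W/8$.

Start with $W=n\,\phi(n^2\|X\|_F)$, returning zero if this is zero. If $\hat F\le W/4$, then $F\le W/2$, so we halve $W$ and repeat. Otherwise $F\ge W/8$, and $\hat F=(1\pm\varepsilon)F$. The halving continues forever exactly when $F=0$, so the memory determines the answer in that case too. For a power loss and an integer query, a nonzero $F$ is at least 1, and we stop once $W<1$. This gives the bound on operations.

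Finally, take $c=O(\varepsilon^{-2}\log n)$ and let $X$ have any number of columns. If it has fewer than $c$, pad it with zeros. Otherwise let $\Gamma$ be a random matrix with $c$ columns and entries $\pm c^{-1/2}$. By the Johnson–Lindenstrauss lemma, most choices of $\Gamma$ make all row norms of $AX\Gamma$ agree with those of $AX$ within $1\pm\varepsilon$. The median of the answers for $X\Gamma$, over all $\Gamma$, is then accurate within $1\pm O(\varepsilon)$. Rescale $\varepsilon$. ∎

## 5. Applications

**Robust Regression.** Sketch $(A\ \,b)$ with exponent $\max(p,2)$, and approximately minimize the estimate over the queries $(x,-1)$.

**Corollary 5.1.** *For fixed $p>0$ and $\varepsilon$, one pass and $\tilde O(\mathsf S_p(m,d))$ bits suffice for $(1+\varepsilon)$-approximate $\ell_p$ regression with $m$ outliers. For losses in $\mathcal M_2$, $\tilde O(md+d^2)$ bits suffice. The loss in $\mathcal M_2$ and the budget $t\le m$ may be chosen after the pass.*

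**Robust PCA.** If $V$ has orthonormal columns, the query $X=I-VV^\top$ gives the trimmed cost of the subspace they span. One sketch therefore serves all subspaces of all dimensions. For power losses and fixed accuracy, its size is optimal for this task up to logarithmic factors, because hyperplane queries give $\mathcal L_p^{(t)}(Ax)$. We do not claim optimality for a single small rank.

**Turnstile Streams.** For $\mathcal M_2$ the layers are unnecessary. The sketch becomes linear, so it supports deletions and entry updates.

**Corollary 5.2.** *There is a random linear map, independent of $A$, that reduces $A$ to $\tilde O(m+d\,\varepsilon^{-O(1)})$ rows and has the approximation guarantee of Theorem 4.1 for $p=2$.*

*Proof.* For each $s\le n/\varepsilon$ that is a power of two, apply Case 2 to the single block of all rows, with $E=s$. By the sign-pattern bound, the clipped and rounded vectors of the column space form a net of size $n^{O(d)}$. We may thus take $\chi=O(cd\log n)$. Then (3) and (4) give $\tilde O(m)+\Lambda d$ rows. Choose $P$ with an $O(\chi)$-wise independent hash function. The rest of the proof is unchanged. ∎

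## 6. Lower Bounds

Consider the following one-way problem. Alice and Bob each hold rows of a regression instance and share random coins. Alice sends one message. With probability at least $2/3$, Bob must output a $K$-approximate minimizer of $\mathcal L_p^{(m)}$ on the union of their rows.

A streaming algorithm gives such a protocol. So does a robust sketch of Alice's augmented matrix, because the trimmed loss of a union is the minimum over the ways to divide the budget. The next theorem therefore completes the proof of Theorem 3.1.

**Theorem 6.1.** *Fix $p>0$ and $K\ge1$. Let $m\ge1$, $d\ge C$ and $n\ge(md)^C$, where $C=C(p,K)$. Every such protocol sends $\tilde\Omega(\mathsf S_p(m,d))$ bits.*

We specify rows by their residuals. "Polynomial" means polynomial in $md$. First we show that minimizers reveal values.

**Lemma 6.2.** *There is a constant $K'=K'(p,K)$ with the following property. Suppose Alice holds polynomially many residuals $\langle a_i,x\rangle$, with $x\in\mathbb R^{d-1}$. Bob holds $t\le m$, an integer vector $x_0$ and $W\ge m$, and all numbers are polynomially bounded. Then the protocol lets Bob distinguish $\mathcal L_p^{(t)}(Ax_0)\le W$ from $\mathcal L_p^{(t)}(Ax_0)\ge K'W$ with probability at least $2/3$.*

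The condition $W\ge m$ can be arranged by scaling $x_0$.

*Proof.* Let $w$ be the least positive integer with $W':=mw^p>2^pKW$. Then $W'\le4^pKW$. Let $M$ be a large polynomially bounded integer. Using one more variable $\alpha$, Bob adds:

- $m+1$ copies of $M(x_l-\alpha x_{0,l})$ for each coordinate $l$;
- $m-t$ copies of $M\alpha$;
- $2m$ copies of $w(1-\alpha)$.

Put $F=\mathcal L_p^{(t)}(Ax_0)$. The loss is at most $F$ at $(x_0,1)$ and equals $W'$ at $(0,0)$. At every point it is at least $W'|1-\alpha|^p$. So if $F\le W$, a $K$-approximate solution has $\alpha>1/2$.

Conversely, suppose a solution has loss at most $KW'$ and $\alpha>1/2$. It must trim all copies of $M\alpha$, so it trims at most $t$ of Alice's rows. One copy of each row of the first type survives. For large $M$, this forces $|\langle a_i,x-\alpha x_0\rangle|\le1/4$. Since $\langle a_i,x_0\rangle$ is an integer, $|\langle a_i,x\rangle|\ge|\langle a_i,x_0\rangle|/4$. Hence $F\le4^pKW'\le16^pK^2W$. Bob tests whether $\alpha>1/2$. ∎

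*Proof of Theorem 6.1.* We treat the terms separately. The first two use the Index bound: letting Bob recover any requested one of $M$ bits with probability $2/3$ takes $\Omega(M)$ bits (Kremer et al., 1999).

**The term $d^2$.** Split the variables into $x_1,x_2\in\mathbb R^{d'}$, where $d'=\lfloor d/2\rfloor$. Alice encodes a binary matrix $Z$ by the equations $x_2=Zx_1$. Bob adds $x_1=e_j$. Every equation is repeated $m+1$ times. The optimum is zero, and a solution of zero loss reveals column $j$ of $Z$.

**The term $md$.** Divide the coordinates into pairs. In each pair, and for each $j=0,\dots,m$, Alice encodes one bit by including either the row $(1,2j)$ or the row $(1,2j+1)$. Let $x_0$ equal $(-2j,1)$ on one pair and zero elsewhere. Then $Ax_0$ has $m$ or $m+1$ nonzero entries, according to the bit. So $\mathcal L_p^{(m)}(Ax_0)$ is zero or at least 1, and Lemma 6.2 recovers the bit.

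The remaining terms use that polynomially many random vectors in $\{\pm1\}^{d'}$ have all pairwise inner products at most $\beta=O(\sqrt{d'\log d})$ in absolute value, with probability $0.99$. Here their number is at most $d^p$.

**The term $d^{p/2+1}$, for $p\ge2$.** Let $d'=\lfloor d/2\rfloor$, let $\gamma$ be a small constant, and put $J=\lfloor(\gamma d'/\beta)^p\rfloor$. Fix nearly orthogonal $u_1,\dots,u_J$ as above. Alice holds independent uniform sign vectors $\xi_j$ and the residuals $\langle u_j,x_1\rangle+\langle\xi_j,x_2\rangle$.

Given $j$, Bob adds the coordinates of $d'(x_1-u_j)$ and of $\mu x_2$, where $\mu=\lceil\gamma d'^{\,1-1/p}\rceil$. Every row is repeated $2m$ times. The output is then a $2K$-approximation for the untrimmed problem with one copy of each row.

With probability $0.99$, the point $(u_j,-\xi_j)$ has untrimmed loss at most $J(2\beta)^p+\mu^pd'\le2(2\gamma d')^p$. A successful output then has loss at most $4K(2\gamma d')^p\le(d'/4)^p$. It follows that $\|x_1-u_j\|_\infty\le1/4$, and so $|\langle\xi_j,x_2\rangle|\ge d'/2$. It also follows that $\|x_2\|_p^p=O(d')$, and so $\|x_2\|_2^2=O(d')$.

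By Hoeffding's inequality, a fixed vector of this norm has such a correlation with only an $e^{-\Omega(d)}$ fraction of sign vectors. By Fano's inequality, the message carries $\Omega(d)$ bits of information about each $\xi_j$, given the shared coins. The $\xi_j$ are independent, so its length is $\Omega(Jd)=\tilde\Omega(d^{p/2+1})$.

**The term $\sqrt m\,d^{p/2}$.** We may assume $d^2\le m\le d^{p-2}$, since otherwise another term dominates. Let $\ell$ be the largest multiple of 4 with $q:=2^\ell\le m$. Put
$$d'=\Big\lfloor\frac{d-1}\ell\Big\rfloor,\quad\omega=\binom\ell{\ell/2}\ge\frac q\ell,\quad s=\frac{\sqrt\omega}{20K'\ell},\quad J=\Big\lfloor\frac sq\Big(\frac{d'}{\beta\ell}\Big)^p\Big\rfloor.$$
In our range, $1\le J\le d^p$ and $J\omega=\tilde\Omega(\sqrt m\,d^{p/2})$.

Fix nearly orthogonal $u_1,\dots,u_J\in\{\pm1\}^{d'}$. Alice holds independent uniform binary vectors $w^1,\dots,w^J$, each indexed by $\{\pm1\}^\ell$. She includes the row $u_j\otimes z'$ whenever $w^j_{z'}=1$. Let $H$ be the $q\times q$ matrix with entries $H_{z,z'}=\mathbf 1[\langle z,z'\rangle\ne0]$.

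Consider $x_0=u_j\otimes z$. Exactly $\nu=(Hw^j)_z\le m$ rows of group $j$ have nonzero residual, each of magnitude at least $d'$. The other groups contribute at most $Jq(\beta\ell)^p\le W:=s\,d'^{\,p}$ in total. Thus
$$\mathcal L_p^{(t)}(Ax_0)\le W\ \text{ if }t\ge\nu,\qquad\mathcal L_p^{(t)}(Ax_0)\ge K'W\ \text{ if }t\le\nu-K's.$$
Alice sends $O(\log n)$ independent messages. By majority vote, Bob performs the test of Lemma 6.2 for all $j,z,t$, and with probability at least $2/3$ no test errs on a promised input. The least $t$ reported as small is then within $K's$ of $\nu$. So Bob learns every $Hw^j$ within $K's$ in $\ell_\infty$.

We finish with a reconstruction argument in the style of Dinur and Nissim (2003). The characters of the cube are eigenvectors of $H$. On the $\omega$ characters of degree $\ell/2$, the eigenvalue is minus the coefficient of $\zeta^{\ell/2}$ in $(1-\zeta)^{\ell/2}(1+\zeta)^{\ell/2}$. Its magnitude is $\binom{\ell/2}{\ell/4}\ge\sqrt q/\ell$. Let $\mathsf P$ project onto their span. Two vectors $w,w'$ consistent with the same estimates satisfy $\|H(w-w')\|_2\le2K's\sqrt q$, and hence
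$$\|\mathsf P(w-w')\|_2\le2K's\ell=\sqrt\omega/10.\tag{5}$$

Fix $w$ and let $w'$ be uniform. The left side of (5) is a convex 1-Lipschitz function of $w'$, with second moment at least $\omega/4$. By Talagrand (1995), such a function deviates from its median by $a$ with probability $O(e^{-\Omega(a^2)})$. Its median is therefore at least $\sqrt\omega/2-O(1)$, and (5) has probability $e^{-\Omega(\omega)}$.

Each table of estimates is thus correct for at most an $e^{-\Omega(J\omega)}$ fraction of Alice's inputs. Fixing the coins and counting messages shows that their total length is $\Omega(J\omega)$. ∎

## A. Proof of Lemma 4.5

The decoder combines iterative soft thresholding (Daubechies et al., 2004) with a debiasing step (see Javanmard and Montanari, 2014). The work lies in making the guarantee uniform over $\mathcal V$.

If $E/\eta^2>n$ or $r\ge n$, take $\Sigma=I$. Otherwise $\Sigma$ stacks two independent sign matrices, whose normalized versions we call $\Pi$ and $\Pi'$. Put $\Delta=I-\Pi^\top\Pi$ and $\Delta'=I-\Pi'^\top\Pi'$.

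Choose $\Pi$ by Fact 2.2, with $\delta=1/20$, for all spaces $V+\mathbb R^T$, where $V$ is one of the subspaces of $\mathcal V$ and $|T|\le12r$. This takes $\tilde O(r+\kappa)$ rows.

**Thresholding.** Let $\operatorname{sh}_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ act on each coordinate, and put $\lambda_0=\sqrt{E/r}$. For $\lambda\ge\lambda_0$, define
$$\Psi_\lambda(z)=\operatorname{sh}_\lambda\big(z+\Pi^\top\Pi(y-z)\big)=\operatorname{sh}_\lambda\big(y-\Delta(y-z)\big).$$
This map can be evaluated from $\Pi y$. Let $\mathcal Z_\lambda$ be the set of $3r$-sparse vectors $z$ with $\|y-z\|\le8\lambda\sqrt r$.

We claim that $\Psi_\lambda$ maps $\mathcal Z_\lambda$ into $\mathcal Z_{\lambda/2}$. Let $T_0$ be the deleted set of $y$, so that $\|y_{T_0^c}\|\le\lambda\sqrt r$. For $z\in\mathcal Z_\lambda$, the vector $e=\Delta(y-z)$ satisfies $\|e_T\|\le0.4\lambda\sqrt r$ whenever $|T|\le3r$.

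If a set $T$ of $2r$ coordinates outside $T_0$ survived the thresholding, then
$$\lambda\sqrt{2r}<\|(y-e)_T\|\le1.4\lambda\sqrt r,$$
which is false. So $T=T_0\cup\operatorname{supp}\Psi_\lambda(z)$ has at most $3r$ elements, and
$$\|y-\Psi_\lambda(z)\|\le\|e_T\|+\lambda\sqrt{3r}+\|y_{T^c}\|\le4\lambda\sqrt r.$$
This proves the claim.

The map is also a contraction on $\mathcal Z_\lambda$. For $z,z'\in\mathcal Z_\lambda$, the difference of their images is supported on a set $T$ of at most $6r$ coordinates. Since $\operatorname{sh}_\lambda$ is 1-Lipschitz in each coordinate,
$$\|\Psi_\lambda(z)-\Psi_\lambda(z')\|\le\|(\Delta(z-z'))_T\|\le\|z-z'\|/20.\tag{6}$$

**The decoder.** Start with $z=0$ and the least $\lambda=2^j\lambda_0$, $j\ge0$, that is at least $\|\Pi y\|$. Then $z\in\mathcal Z_\lambda$. While $\lambda>\lambda_0$, apply $\Psi_\lambda$ and halve $\lambda$. Then apply $\Psi_{\lambda_0}$ another $\ell=\Theta(\log n)$ times, obtaining $\hat z$. Output
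$$\hat y=\hat z+\Pi'^\top\Pi'(y-\hat z).$$

**An ideal run.** The vector $\operatorname{sh}_{\lambda_0}(y)$ is $2r$-sparse and lies within $\sqrt{2E}$ of $y$, so it belongs to $\mathcal Z_{\lambda_0}$. Let $z^*$ result from applying $\Psi_{\lambda_0}$ to it $\ell$ times. By the claim and (6),
$$\|y-z^*\|\le4\sqrt E,\qquad\|\hat z-z^*\|\le16\sqrt E\cdot20^{-\ell}.$$

The decoder may take arbitrarily many steps, but $z^*$ is obtained from $y$ by linear maps and only $\ell+1$ thresholdings. On a subspace of dimension at most $\kappa$, each thresholding splits each affine piece into $n^{O(\kappa)}$ pieces, by the sign-pattern bound. So all the vectors $y-z^*$ lie in a union of $n^{O(\kappa\log n)}$ subspaces of dimension at most $\kappa+1$. This union does not depend on $\Pi'$.

**Correction.** Choose $\Pi'$ by Fact 2.2 for the sums of these subspaces with the spaces $\mathbb R^T$, $|T|=h$, using $\delta'=\min\{1,\eta\sqrt{h/E}/8\}$. It has
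$$O\big((\kappa\log^2n+h\log n)/\delta'^2\big)=\tilde O\big(\kappa+h+(1+\kappa/h)E/\eta^2\big)$$
rows. We have
$$y-\hat y=\Delta'(y-z^*)+\Delta'(z^*-\hat z).$$
On any $h$ coordinates, the first term has norm at most $4\delta'\sqrt E\le\eta\sqrt h/2$. So fewer than $h$ of its coordinates exceed $\eta/2$ in absolute value. Since $\|\Delta'\|_{\rm op}\le n$ and $\sqrt E\le\eta\sqrt n$, the second term has norm at most $\eta/2$ for our choice of $\ell$.

Finally, the limited independence in Fact 2.2 lets both matrices be generated from $\tilde O(R)$ bits. ∎
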